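# Linear quadratic control with few Bellman inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven versions of the linear programming (LP) approach to optimal control keep finitely many Bellman inequalities, and in high dimension the resulting programs are often unbounded. We study how many inequalities are needed for stochastic linear systems with $n$ states, $m$ inputs and quadratic cost. If the states are sampled without regard to the dynamics, boundedness alone can require exponentially many in $n$, whatever the sampling rule. Our main result removes this dependence. For every stabilizable system we construct $\tilde O((n+m)^2\sqrt\kappa)\,(300\kappa/\varepsilon)^m$ inequalities that give the value of the exact program within a factor $1+\varepsilon$, simultaneously for all stage costs within a factor $\kappa$ of a reference cost. The count does not depend on the system matrices, the noise or the discount factor, and the dual variables yield a controller whose cost is at most the computed value. The exponent is sharp: some systems need $(\kappa/36\varepsilon)^m$ inequalities. Moreover, no linear program that receives the cost through its right-hand side avoids exponential dependence on $m$.

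*Keywords:* Approximate dynamic programming, Linear programming, Constraint sampling, Data-driven control, Linear quadratic control

## 1 Introduction

Dynamic programming reduces an optimal control problem to a functional equation [1]. Manne observed that this equation can be solved by linear programming [2]. Its solution is the largest function that satisfies a family of *Bellman inequalities*, one for each state and input. In continuous spaces, one restricts the unknown to the span of finitely many basis functions [3,4] and keeps finitely many inequalities [5]. Each inequality concerns a single transition and a single cost, so it can be obtained from experiments.

Martinelli, Gargiani and Lygeros [6] developed this idea for stochastic systems. Their *relaxed linear program* (RLP) has a $q$-function as its only unknown, and it returns the optimal policy of a linear quadratic (LQ) problem when all inequalities are kept. They reported that sampled versions are often unbounded or inaccurate. They asked how to explore, and how to relate the solution to the closed-loop cost. Later work identifies boundedness as the main obstacle to using the method in high dimension [7,8].

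The existing results leave the required number of inequalities open. The sampling bound of [5] uses a distribution defined by the optimal policy and a bounding set for the unknowns. The bounds of [9,10] are effective when the features of all states lie in the conic hull of those of the selected states, which no finite selection achieves for quadratic features. A rank condition gives boundedness for sufficiently long trajectories [11], without a bound on their length. The objective can be fitted to the data, for policy evaluation [7] or for optimal control [8], but in the latter case no accuracy guarantee is known. For linear systems, new inequalities can be synthesized from a small dataset [12], which leaves the question of which ones to use.

We address this question for LQ problems. There the quadratic basis is exact, so every error comes from the choice of inequalities. The contributions are the following.

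- For any states chosen in advance, a large class of systems needs exponentially many in $n$ for the program to be bounded. For some stable systems, fitting the objective to the data does not help (Theorem 1).
- For every stabilizable system, an explicit set of inequalities is accurate for a whole range of stage costs. For fixed $m$, $\kappa$ and $\varepsilon$, its size is the number of unknowns up to a logarithmic factor (Theorem 2).
- The value of any bounded sampled program is an upper bound on the online cost of a controller computed from its dual variables (Proposition 1).
- The exponent $m$ in Theorem 2 is optimal, and other basis functions or auxiliary variables cannot remove the exponential dependence on $m$ (Theorems 3 and 4).

Theorem 2 combines several classical ideas. Testing a dissipation inequality on sinusoids underlies the Kalman–Yakubovich–Popov lemma [13]. Expansions with repeated poles are used in system identification [14], and our frequencies come from Clark's unitary perturbations of the shift [15]. Theorem 4 follows the method of [16,17]; see [18] for related results on the semidefinite cone. To our knowledge, the count in Theorem 2 is the first that is polynomial in $n$ for inequalities chosen without the optimal policy.

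In the next section we set up the sampled programs.

## 2 The sampled linear programs

### 2.1 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix or the norm of a sequence in $\ell^2$, and $\|\cdot\|_F$ for the Frobenius norm. A star denotes an adjoint. The notation $\tilde O$ hides logarithms of $n$, $m$, $\kappa$ and $1/\varepsilon$.

We use three known facts. The first is a direct consequence of the Hanson–Wright inequality [19]. The second is the Chebyshev estimate behind the conjugate gradient method [20], and the third is Razborov's lemma [21].

**Lemma 1.** *Let $g\in\mathbb R^n$ have i.i.d. entries, either standard normal or uniform on a symmetric interval. Let $W\neq0$ be symmetric with $\operatorname{Tr}W\le-\eta n\|W\|$, where $\eta>0$. Then $\mathbb P(g^\top Wg\ge0)\le2e^{-c_0\eta^2n}$ for an absolute constant $c_0>0$.*

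**Lemma 2.** *For $\kappa>1$ and an integer $r\ge1$, there is a real polynomial $p$ of degree $r$ with $p(0)=1$ and $|p|\le2e^{-2r/\sqrt\kappa}$ on $[1,\kappa]$.*

**Lemma 3.** *There are absolute constants $\alpha,\beta\in(0,1]$ such that the following holds for all large $m$. Let $k=\lfloor(m+1)/4\rfloor$. For $i=0,1$, let $\mathbb P_i$ be uniform on the pairs of $k$-subsets of $\{1,\dots,4k-1\}$ with exactly $i$ common elements. Every product set $\mathcal X\times\mathcal Y$ satisfies*
$$\mathbb P_1(\mathcal X\times\mathcal Y)\ge\alpha\,\mathbb P_0(\mathcal X\times\mathcal Y)-2^{-\beta m}.$$

### 2.2 Stochastic linear quadratic control

Consider the system and stage cost
$$x^+=Ax+Bu+\xi,\qquad \ell(x,u)=z^\top Lz,\qquad z=(x,u)\in\mathbb R^{n+m},$$
with discount factor $\gamma\in(0,1)$. A *design* $\mathcal D$ is a finite set of points at which the Bellman inequality is imposed. The classical sampled LP is
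$$\sup_v\int v\,dc\quad\text{s.t.}\quad v(x)\le\ell(x,u)+\gamma\,\mathbb E\,v(x^+)\quad\forall(x,u)\in\mathcal D,\tag{1}$$
and the sampled RLP of [6] is
$$\sup_q\int q\,dc\quad\text{s.t.}\quad q(x,u)\le\ell(x,u)+\gamma\,\mathbb E\,q(x^+,w)\quad\forall(x,u,w)\in\mathcal D.\tag{2}$$
As in [6], the unknown is a quadratic form plus a constant. We take the expectations to be exact.

**Assumption 1.** The pair $(\sqrt\gamma A,\sqrt\gamma B)$ is stabilizable and $L\succ0$. The noise is i.i.d. with zero mean and covariance $\Sigma$. The probability measure $c$ has a finite second moment matrix $C\succ0$.

We treat both programs together. Let $s\in\mathbb R^d$ be the argument of the unknown function and $w\in\mathbb R^m$ the remaining part of a design point. The successor of $s$ has mean $s'=Fs+Gw$ and covariance $\tilde\Sigma$, as follows.

| | $d$ | $s$ | $w$ | $s'$ | $\tilde\Sigma$ |
|---|---|---|---|---|---|
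| LP (1) | $n$ | $x$ | $u$ | $Ax+Bu$ | $\Sigma$ |
| RLP (2) | $n+m$ | $(x,u)$ | $w$ | $(Ax+Bu,\,w)$ | $\operatorname{diag}(\Sigma,0)$ |

In both cases $z$ is a linear function of $(s,w)$ that contains $s$. Write the unknown as $s^\top Qs+e$ with $Q$ symmetric, and set
$$\tau=e-\tfrac{\gamma}{1-\gamma}\operatorname{Tr}(Q\tilde\Sigma),\qquad \bar C=C+\tfrac\gamma{1-\gamma}\tilde\Sigma .$$
Both programs then take the form
$$\begin{aligned}J_{\mathcal D}(L)=\sup_{Q,\tau}\ &\operatorname{Tr}(Q\bar C)+\tau\\ \text{s.t. }\ &s^\top Qs-\gamma s'^\top Qs'+(1-\gamma)\tau\le z^\top Lz\quad\forall(s,w)\in\mathcal D .\end{aligned}\tag{3}$$

By Riccati theory [22], there are $Q_L\succ0$, $R_L\succ0$ and $K_L$ such that $\sqrt\gamma(F+GK_L)$ is Schur stable and
$$z^\top Lz+\gamma s'^\top Q_Ls'-s^\top Q_Ls=(w-K_Ls)^\top R_L(w-K_Ls)\quad\forall(s,w).\tag{4}$$
For (1), $Q_L$ is the stabilizing Riccati solution $P$. For (2), $Q_L=L+\gamma[A\ B]^\top P[A\ B]$, the matrix $R_L$ is $\gamma$ times its input block, and $K_L$ is the optimal gain multiplied by $[A\ B]$.

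Identity (4) shows that $(Q_L,0)$ is feasible for every design. Hence
$$J_{\mathcal D}(L)\ge J(L):=\operatorname{Tr}(Q_L\bar C).$$
For (1), $J(L)$ is the optimal expected cost from $x_0\sim c$. For (2), it is the integral against $c$ of the fixed point of the relaxed Bellman operator [6, Thm. 3].

If the design may depend on $L$, then $d$ suitable points of the form $(s,K_Ls)$ give equality. Finding those points is the control problem itself. We therefore ask for one design that works when $L$ is only roughly known. Fix $L_0\succ0$, $\kappa>1$ and $\varepsilon\in(0,1]$, and let
$$\mathcal L=\{L: L_0\preceq L\preceq\kappa L_0\}.$$

**Definition 1.** A design is *$\varepsilon$-accurate* if $J_{\mathcal D}(L)\le(1+\varepsilon)J(L)$ for all $L\in\mathcal L$.

### 2.3 Duality and online performance

The dual of (3) minimizes $\sum_i\lambda_iz_i^\top Lz_i$ over $\lambda\ge0$ subject to
$$\sum_i\lambda_i\big(s_is_i^\top-\gamma s_i's_i'^\top\big)=\bar C\tag{5}$$
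and $(1-\gamma)\sum_i\lambda_i=1$. The usual covariance argument of LQ control turns a dual solution into a controller.

**Proposition 1.** *Suppose that (3) is bounded, let $\lambda$ be dual optimal, and set*
$$K=\Big(\sum_i\lambda_iw_is_i^\top\Big)\Big(\sum_i\lambda_is_is_i^\top\Big)^{-1}.$$
*The expected discounted cost of the feedback $w=Ks$, started from $s_0\sim c$, is at most $J_{\mathcal D}(L)$.*

**Proof.** By (5), $X=\sum_i\lambda_is_is_i^\top\succeq\bar C\succ0$. The residuals satisfy $\sum_i\lambda_i(w_i-Ks_i)s_i^\top=0$. Replacing each $w_i$ by $Ks_i$ can therefore only decrease the weighted second moment matrix of the points $(s_i,w_i)$.

Let $\Psi=F+GK$, and let $s^\top L_Ks$ be the stage cost at $w=Ks$. We obtain
$$X\succeq\bar C+\gamma\Psi X\Psi^\top,\qquad J_{\mathcal D}(L)\ge\operatorname{Tr}(L_KX).$$
Iteration gives $X\succeq\sum_{t\ge0}\gamma^t\Psi^t\bar C(\Psi^t)^\top$. This series equals $\sum_t\gamma^t\,\mathbb E[s_ts_t^\top]$ for the noisy closed loop, and the claim follows. ∎

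For (1), the suboptimality of $u=Kx$ is thus at most $J_{\mathcal D}(L)-J(L)$. For (2), the feedback computes the next input from the current pair $(x,u)$, and the same conclusion holds when $\Sigma=0$. With noise, the greedy policy of [6] is covered by Theorem 2(ii) below.

## 3 Sampling without regard to the dynamics

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\gamma AA^\top$, let $\bar\mu=1+\mu_1$, and define
$$\eta_1=\frac1{n\bar\mu}\min_{t\in\mathbb R}\sum_i|\mu_i-t|,\qquad \eta_2=\frac1{n\bar\mu}\sum_i\max\{\mu_i-1,0\}.$$
The first number measures the spread of the singular values, and the second measures expansion in one step. Neither requires instability.

**Theorem 1.** *Fix $(A,B)$, $\Sigma$ and any $N$ states. Consider the system $(OAO^\top,OB)$, where $O$ is a uniformly random orthogonal matrix. Each statement below holds with probability at least*
$$1-2(N+n)\,e^{-c_0\eta^2n/25},$$
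*simultaneously for all designs that use only these states, with arbitrary inputs.*

*(i) Let $\eta=\eta_1$ and $m\le\eta n/10$. For a measure $c$ fixed in advance, (3) is unbounded.*

*(ii) Let $\eta=\eta_2$ and $m\le\eta n/10$. Then (3) is unbounded for every $c$ satisfying Assumption 1.*

**Proof.** We construct a feasible ray. Define a symmetric matrix $P_1$ in an eigenbasis of $AA^\top$ as follows.

In case (i), assign $+1$ to the first $\lfloor n/2\rfloor$ eigenvectors, $-1$ to the last $\lfloor n/2\rfloor$, and $0$ to any remaining one. Then add $\eta I/2$. The minimum defining $\eta_1$ is attained at a median, and $\eta_1\le1/2$. Hence $\operatorname{Tr}P_1=\eta n/2$ and
$$\|P_1\|\le\tfrac54,\qquad \operatorname{Tr}\big(P_1(I-\gamma AA^\top)\big)\le-\tfrac12\eta n\bar\mu.\tag{6}$$
In case (ii), let $P_1$ project onto the eigenvectors with $\mu_i>1$. Then (6) holds again.

Let $\Pi$ project onto the orthogonal complement of the range of $B$, and set
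$$P_2=\Pi P_1\Pi,\qquad W=P_2-\gamma A^\top P_2A .$$
Since $P_1-P_2=(I-\Pi)P_1+\Pi P_1(I-\Pi)$, its nuclear norm is at most $5m/2\le\eta n/4$. It follows that
$$\operatorname{Tr}W\le-\tfrac14\eta n\bar\mu,\qquad\|W\|\le\tfrac54\bar\mu .$$
In case (i) we also have $\operatorname{Tr}P_2\ge\eta n/4$ and $\|P_2\|\le5/4$. In case (ii), $P_2$ is positive semidefinite and nonzero.

Put $P_O=OP_2O^\top$ and $h(x)=x^\top P_Ox+\frac\gamma{1-\gamma}\operatorname{Tr}(P_O\Sigma)$. Because $P_2B=0$, for every input
$$h(x)-\gamma\,\mathbb E\,h(x^+)=x^\top OWO^\top x,\qquad\int h\,dc=\operatorname{Tr}(P_O\bar C_{xx}),$$
where $\bar C_{xx}$ is the state block of $\bar C$. For $x\ne0$, the direction of $O^\top x$ is distributed as that of a Gaussian vector. By Lemma 1, the first expression is positive at a given state with probability at most $2e^{-c_0\eta^2n/25}$.

In case (ii) the second expression is positive for every $c$. In case (i), apply Lemma 1 to $-P_2$ along the $n$ eigenvectors of $\bar C_{xx}$. By a union bound, with the stated probability all positive multiples of $h$ are feasible and their objective tends to infinity. ∎

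The same ray is available in any function space that contains the quadratics, and for any nonnegative stage cost. A richer basis therefore does not help. If the states are i.i.d. standard Gaussian or uniform on a centered cube, the proof applies without the random rotation. In case (i) one then takes $\bar C_{xx}$ proportional to the identity, as in Experiment 2 of [6].

For example, $\eta_1$ is a positive constant independent of $n$ for $A=\frac12\operatorname{diag}(I_{n/2},0)$. For the nilpotent matrix $A=2\left[\begin{smallmatrix}0&0\\ I_{n/2}&0\end{smallmatrix}\right]$ and $\gamma=0.9$, we have $\eta_2>1/4$. For most orientations of the latter system with few inputs, moment matching [8] cannot find a nondegenerate objective from subexponentially many states chosen in advance.

## 4 The harmonic design

We now allow the design to depend on the dynamics. Let $Q_0,K_0,R_0$ be the matrices in (4) for the reference cost $L_0$, and change the input variable to $\nu$ by
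$$w=K_0s+R_0^{-1/2}\nu .$$
Then $\sqrt\gamma\,s'=\Phi s+\Gamma\nu$ and $z=Ys+D\nu$, where $\Phi=\sqrt\gamma(F+GK_0)$ is Schur stable and $\Gamma,Y,D$ are real matrices. Identity (4) becomes
$$z^*L_0z+(\Phi s+\Gamma\nu)^*Q_0(\Phi s+\Gamma\nu)-s^*Q_0s=|\nu|^2,\tag{7}$$
and it holds for complex vectors as well.

Fix $b\in\mathbb R^d$ with $b^\top Q_0b=1$. A real sequence $\nu\in\ell^2$ generates the trajectory
$$s_0=b,\qquad s_{t+1}=\Phi s_t+\Gamma\nu_t,\qquad z_t=Ys_t+D\nu_t,\tag{8}$$
which is a noiseless trajectory of the original system multiplied by $\gamma^{t/2}$. Let $V_L(\nu)=\sum_tz_t^\top Lz_t$. Summing (7) and (4) along (8) gives
$$V_{L_0}(\nu)=1+\|\nu\|^2,\qquad\min_\nu V_L(\nu)=b^\top Q_Lb.\tag{9}$$
In particular, $Q_0\preceq Q_L\preceq\kappa Q_0$ for $L\in\mathcal L$.

The optimal trajectories have poles that vary with $L$. Our first step is to find nearly optimal trajectories in one fixed space of small dimension. Let $S$ be the left shift, $(Sf)_t=f_{t+1}$, and let $\chi$ be the characteristic polynomial of $\Phi$. Set
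$$r=\Big\lceil\frac{\sqrt\kappa}4\ln\frac{8\kappa}\varepsilon\Big\rceil,\qquad M=(r+1)d+1.\tag{10}$$
Let $\mathcal R$ be the space of complex scalar sequences with $S\chi(S)^{r+1}f=0$. It has dimension $M$, is invariant under $S$, and contains the impulse $\delta=(1,0,0,\dots)$. It lies in $\ell^2$ because $\Phi$ is stable.

**Proposition 2.** *For every $L\in\mathcal L$ there is a trajectory (8) with*
$$V_L(\nu)\le(1+\varepsilon/2)\,b^\top Q_Lb$$
*such that every coordinate of $s$, $z$ and $\nu$ belongs to $\mathcal R$.*

**Proof.** (i) *Cost.* Write $z=g+\mathcal H\nu$, where $g_t=Y\Phi^tb$ and $\mathcal H$ is causal convolution with $H_0=D$ and $H_j=Y\Phi^{j-1}\Gamma$ for $j\ge1$. Summing (7) from a zero initial state gives $\mathcal H^*L_0\mathcal H=I$. The self-adjoint operator $T=\mathcal H^*L\mathcal H$ therefore has spectrum in $[1,\kappa]$.

The minimizer $\bar\nu$ of $V_L$ satisfies $T\bar\nu=-\mathcal H^*Lg$, and
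$$V_L(\nu)=b^\top Q_Lb+\langle\nu-\bar\nu,T(\nu-\bar\nu)\rangle .$$
Taking $\nu=0$ shows that $\langle\bar\nu,T\bar\nu\rangle\le V_L(0)\le\kappa$. With $p$ from Lemma 2, choose $\nu=\bar\nu-p(T)\bar\nu$. Its excess cost is at most $4\kappa e^{-4r/\sqrt\kappa}\le\varepsilon/2$. Since $b^\top Q_Lb\ge1$, the cost bound follows.

(ii) *Membership in $\mathcal R$.* Because $p(0)=1$, the sequence $\nu$ is a linear combination of $T^j\mathcal H^*Lg$ for $0\le j<r$. The Cayley–Hamilton theorem gives $\chi(S)g=0$. Both $L$ and $\mathcal H^*=\sum_jH_j^\top S^j$ commute with $S$.

Suppose that $\chi(S)^j$ annihilates an input sequence. For any initial state, $\chi(S)^js$ then solves the unforced recursion, so $\chi(S)^{j+1}$ annihilates $s$ and $z$. Each application of $T$ thus raises the required power of $\chi(S)$ by at most one. Consequently $\chi(S)^r\nu=0$, and $\chi(S)^{r+1}$ annihilates $s$ and $z$. ∎

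The second step is a Fourier transform on $\mathcal R$. It is a finite-dimensional case of Clark's construction [15], and we include the proof.

**Proposition 3.** *There are an orthonormal basis $\varphi_1,\dots,\varphi_M$ of $\mathcal R$ and complex numbers $\zeta_k$ of modulus one with the following property. Write $f=\sum_k\hat f_k\varphi_k$ and $\sigma_k=\hat\delta_k$. Then, for all $f\in\mathcal R$,*
$$\widehat{(Sf)}_k=\zeta_k(\hat f_k-\sigma_kf_0),\qquad\sum_k\bar\sigma_k\hat f_k=f_0,\qquad\sum_k|\sigma_k|^2=1.\tag{11}$$

**Proof.** The shift is an isometry on $\{f\in\mathcal R:f_0=0\}$. Extend it from this subspace to a unitary operator $U$ on $\mathcal R$, so that $Sf=U(f-f_0\delta)$ for every $f\in\mathcal R$. Take an orthonormal eigenbasis of $U$, with eigenvalues $\zeta_k$. This gives the first identity. The other two are Parseval's identity for the pairs $(f,\delta)$ and $(\delta,\delta)$. ∎

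For an input amplitude $a\in\mathbb C^m$, define
$$\begin{aligned}s_k(a)&=(\zeta_kI-\Phi)^{-1}(\zeta_k\sigma_kb+\Gamma a),\\ w_k(a)&=K_0s_k(a)+R_0^{-1/2}a,\qquad z_k(a)=Ys_k(a)+Da .\end{aligned}\tag{12}$$
These are the steady-state amplitudes when the input and the single state direction $b$ are forced at the frequency $\zeta_k$.

It remains to discretize $a$. Let
$$\theta=\sqrt{\frac{\varepsilon}{48\kappa}},\qquad\rho_j=\frac{2^j}{\sqrt M},\qquad 0\le j\le\Big\lceil\tfrac12\log_2(2\kappa M)\Big\rceil .$$
For each $j$, choose a $\theta\rho_j$-net of the ball of radius $(1+\theta)\rho_j$ in $\mathbb C^m\cong\mathbb R^{2m}$. Since $\theta\le1/6$, the standard volume bound allows each net to have at most $(3+2/\theta)^{2m}\le(300\kappa/\varepsilon)^m$ points. Let $\mathcal A$ be the union of these nets.

**Definition 2.** The *harmonic design* $\mathcal D(b)$ consists of the real and imaginary parts of $(s_k(a),w_k(a))$ for $1\le k\le M$ and $a\in\mathcal A$. For a general $b\ne0$, we first normalize $b$.

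The design does not depend on $L\in\mathcal L$. Its size is at most
$$N_1=M\log_2(32\kappa M)\,(300\kappa/\varepsilon)^m.\tag{13}$$

**Proposition 4.** *Let $L\in\mathcal L$. If a symmetric matrix $Q$ satisfies*
$$s^\top Qs-\gamma s'^\top Qs'\le z^\top Lz\qquad\forall(s,w)\in\mathcal D(b),$$
*then $b^\top Qb\le(1+\varepsilon)\,b^\top Q_Lb$.*

**Proof.** By homogeneity, assume that $b^\top Q_0b=1$.

(i) *One frequency.* From (12),
$$\Phi s_k(a)+\Gamma a=\zeta_k\big(s_k(a)-\sigma_kb\big).$$
Add the inequalities at the real and imaginary parts of a design point. Since $|\zeta_k|=1$, the terms $s_k(a)^*Qs_k(a)$ cancel. We obtain $\psi_k(a)\ge0$ for all $a\in\mathcal A$, where
$$\psi_k(a)=z_k(a)^*Lz_k(a)-2\operatorname{Re}\big(\bar\sigma_kb^\top Qs_k(a)\big)+|\sigma_k|^2\,b^\top Qb .$$

This cancellation is the key point: the curvature of $\psi_k$ does not involve the unknown $Q$. Its quadratic part is $\tilde z^*L\tilde z$, with $\tilde s=(\zeta_kI-\Phi)^{-1}\Gamma a$ and $\tilde z=Y\tilde s+Da$. As $\Phi\tilde s+\Gamma a=\zeta_k\tilde s$, identity (7) gives $\tilde z^*L_0\tilde z=|a|^2$. The quadratic part is therefore at most $\kappa|a|^2$.

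(ii) *Between net points.* Let $|a|^2\le2\kappa$, and take the least $j$ with $|a|\le\rho_j$. Then $\rho_j^2\le4(|a|^2+1/M)$. Let $y$ be the unit vector in the direction of the real gradient of $\psi_k$ at $a$, or any unit vector if the gradient vanishes.

Choose $a'\in\mathcal A$ within $\theta\rho_j$ of $a-\theta\rho_jy$. The step $a'-a$ has length at most $2\theta\rho_j$ and a nonpositive inner product with the gradient. Thus $0\le\psi_k(a')\le\psi_k(a)+4\kappa\theta^2\rho_j^2$, which gives
$$\psi_k(a)\ge-\frac\varepsilon3\Big(|a|^2+\frac1M\Big).\tag{14}$$

(iii) *Summation over frequencies.* Take the trajectory from Proposition 2 and transform it coordinate by coordinate. By (8) and (11),
$$\zeta_k(\hat s_k-\sigma_kb)=\Phi\hat s_k+\Gamma\hat\nu_k .$$
Hence $\hat s_k=s_k(\hat\nu_k)$ and $\hat z_k=z_k(\hat\nu_k)$. Parseval's identity and (11) now give
$$\sum_k\psi_k(\hat\nu_k)=V_L(\nu)-2b^\top Qb+b^\top Qb=V_L(\nu)-b^\top Qb .$$
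By (9),
$$1+\sum_k|\hat\nu_k|^2=V_{L_0}(\nu)\le V_L(\nu)\le\tfrac32\,b^\top Q_Lb\le\tfrac32\kappa .$$
We may therefore apply (14) at every $\hat\nu_k$. Summing over $k$,
$$b^\top Qb\le V_L(\nu)+\frac\varepsilon3\cdot\frac32\,b^\top Q_Lb\le(1+\varepsilon)\,b^\top Q_Lb .\qquad∎$$

We can now prove the main result.

**Theorem 2.** *Under Assumption 1, the following statements hold for both the LP (1) and the RLP (2), with $N_1$ given by (10) and (13).*

*(i) There is an $\varepsilon$-accurate design with at most*
$$dN_1+1=\tilde O\big(d^2\sqrt\kappa\big)\,(300\kappa/\varepsilon)^m$$
*points. For every $L\in\mathcal L$, the program is bounded and the feedback of Proposition 1 has expected cost at most $(1+\varepsilon)J(L)$.*

*(ii) There is an $\varepsilon$-accurate design with at most $d^2N_1+1$ points such that, for every $L\in\mathcal L$, every optimizer of (3) satisfies $\tau=0$ and*
$$\big\|\bar C^{1/2}(Q-Q_L)\bar C^{1/2}\big\|_F\le(1+\sqrt d)\,\varepsilon J(L).$$

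**Proof.** Let $b_1,\dots,b_d$ be the columns of $\bar C^{1/2}$. For (i), take the union of the designs $\mathcal D(b_i)$. For (ii), also include $\mathcal D(b_i\pm b_j)$ for $i<j$. Rescale each nonzero point so that
$$z^\top L_0z+|\nu|^2=4\kappa J(L_0),$$
and add the origin. The rescaling is possible because the left side is positive definite in $(s,w)$. It does not change the inequalities in Proposition 4.

First fix $\tau=0$ in (3), and call the resulting value $J^0$. Summing Proposition 4 over the $b_i$ gives
$$J(L)\le J^0\le(1+\varepsilon)J(L)\le2\kappa J(L_0).$$
By LP duality, there are weights $\lambda\ge0$ on the nonzero points that satisfy (5) and $\sum_i\lambda_iz_i^\top Lz_i=J^0$. Summing (7) with these weights gives $\sum_i\lambda_i|\nu_i|^2\le\sum_i\lambda_iz_i^\top L_0z_i\le J^0$. Our normalization then implies $\sum_i\lambda_i\le1$.

Now let $(Q,\tau)$ be any feasible pair for (3). The inequality at the origin gives $\tau\le0$. The weighted sum of the other inequalities gives
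$$\operatorname{Tr}(Q\bar C)+\tau\le J^0+\tau\Big(1-(1-\gamma)\sum_i\lambda_i\Big)\le J^0+\gamma\tau .$$
Thus $J_{\mathcal D}(L)=J^0$, and every optimizer has $\tau=0$. Both designs are $\varepsilon$-accurate, and Proposition 1 completes (i).

For (ii), let $Q$ be optimal and put $\Delta=\bar C^{1/2}\big((1+\varepsilon)Q_L-Q\big)\bar C^{1/2}$. Proposition 4 gives $\Delta_{ii}\ge0$ and $|\Delta_{ij}|\le(\Delta_{ii}+\Delta_{jj})/2$. Optimality gives $\operatorname{Tr}\Delta\le\varepsilon J(L)$. Hence
$$\|\Delta\|_F^2\le d\sum_i\Delta_{ii}^2\le d\,\varepsilon^2J(L)^2 .$$
The claim follows because $\|\bar C^{1/2}Q_L\bar C^{1/2}\|_F\le J(L)$. ∎

The counts contain no horizon, stability margin or controllability constant. They remain valid for open-loop unstable systems and as $\gamma\to1$, because the frequencies adapt to the poles of $\Phi$. For a fixed number of inputs, the systems that need exponentially many inequalities in Theorem 1 need only $\tilde O(n^2)$ here. Part (ii) also shows that the greedy gain $-Q_{uu}^{-1}Q_{ux}$ of the RLP converges to the optimal gain as $\varepsilon\to0$, with or without noise.

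The design requires one preliminary round of exploration. The mean transitions from $n+m$ linearly independent pairs $(x,u)$ determine $(A,B)$, and the transition from the origin determines $\Sigma$. One then solves a Riccati equation for $L_0$. The actual cost enters only through the observed right-hand sides of (3).

## 5 Lower bounds in the number of inputs

We next show that the factor exponential in $m$ is necessary, even when the dynamics is known. Throughout this section, $J$ refers to the RLP, with $\Sigma=0$ and $C=L_0=I$.

**Theorem 3.** *For all $m\ge1$, $\kappa\ge9$ and $\varepsilon\in(0,1]$, there are a system with two states and a discount factor for which every $\varepsilon$-accurate design has at least $(\kappa/36\varepsilon)^m$ points.*

**Proof.** Let $A$ be the rotation by a right angle, and let $B=0$. For $K\in\mathbb R^{m\times2}$ with $\|K\|_F\le1$, consider
$$\ell(x,u)=3|x|^2+\tfrac\kappa3|u-Kx|^2 .$$
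This cost belongs to $\mathcal L$, since $|z|^2\le3|x|^2+2|u-Kx|^2$ and $|u-Kx|^2\le2|z|^2$. Its optimal $q$-function is $\frac3{1-\gamma}|x|^2+\frac\kappa3|u-Kx|^2$, so
$$J(L)\le\frac6{1-\gamma}+\frac{\kappa(m+1)}3.\tag{15}$$

For a design point with $x_i\ne0$, the vectors $x_i$ and $Ax_i$ are orthogonal and have equal length. There is thus a unique $K_i$ with $K_ix_i=u_i$ and $K_iAx_i=w_i$, and
$$|u_i-Kx_i|^2+|w_i-KAx_i|^2=|x_i|^2\,\|K-K_i\|_F^2 .$$
Suppose that there are fewer than $(\kappa/36\varepsilon)^m$ points. A comparison of volumes in $\mathbb R^{2m}$ gives a $K$ in the unit ball with $\|K-K_i\|_F^2\ge36\varepsilon/\kappa$ for all $i$. For this $K$, set
$$q(x,u)=\frac{3(1+2\gamma\varepsilon)}{1-\gamma}|x|^2+\frac\kappa6|u-Kx|^2 .$$
Its slack in (2) is
$$\tfrac\kappa6|u-Kx|^2+\tfrac{\gamma\kappa}6|w-KAx|^2-6\gamma\varepsilon|x|^2,$$
which is nonnegative at every design point. Its objective is at least $6(1+2\gamma\varepsilon)/(1-\gamma)$. By (15), this exceeds $(1+\varepsilon)J(L)$ once $\gamma$ is sufficiently close to one, with a threshold that depends only on $m$, $\kappa$ and $\varepsilon$. ∎

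One might instead change the basis, aggregate the inequalities [9], add slack variables [23], or iterate the Bellman inequality [24]. With finitely many linear constraints, all of these give programs of the form
$$\phi(L)=\sup_y\{p^\top y: Wy\le h(L)\},\tag{16}$$
where $p$ and $W$ do not depend on $L$, and $h$ is affine.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all large $m$, with $\kappa=c_1m^2$. For some system with one state and some discount factor, every program (16) that satisfies $J(L)\le\phi(L)\le2J(L)$ on $\mathcal L$ has at least $2^{c_2m}$ inequalities.*

**Proof.** Take $A=1$, $B=0$ and $\gamma/(1-\gamma)=(m+1)\kappa$. Write $j(L)=\min_u\ell(1,u)\ge1$. Then
$$J(L)=\operatorname{Tr}L+(m+1)\kappa\,j(L),\qquad\operatorname{Tr}L\le(m+1)\kappa .$$
After dividing $p$ by $(m+1)\kappa$, we have $j\le\phi\le4j$ on $\mathcal L$. Let $N$ be the number of inequalities, and identify the subsets in Lemma 3 with vectors $a,b\in\{0,1\}^m$.

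By duality, $\phi(L)$ is the minimum of $\lambda^\top h(L)$ over $\lambda\ge0$ with $W^\top\lambda=p$. For each $b$, we have $\phi(L)\le4\ell(1,b)$ on the compact convex set $\mathcal L$. The minimax theorem therefore gives a single dual feasible $\lambda_b$ such that the affine function $f_b(L)=\lambda_b^\top h(L)$ satisfies
$$j(L)\le f_b(L)\le4\ell(1,b)+1\le5\ell(1,b)\qquad\forall L\in\mathcal L.\tag{17}$$

Put $m'=5(m+1)$ and $\Lambda=12m'/\alpha$. Let $L_a$ and $L_a'$ be the matrices of the costs
$$|z|^2+\Lambda(x-a^\top u)^2\qquad\text{and}\qquad|z|^2+\Lambda(a^\top u)^2 .$$
Both lie in $\mathcal L$ if $c_1=241/\alpha$. Let $y_a$ be optimal in (16) for $L_a$, and define
$$Z_{ab}=\lambda_b^\top\big(h(L_a)-Wy_a\big)=f_b(L_a)-\phi(L_a).$$
This matrix is a sum of $N$ nonnegative matrices of rank at most one. By (17), its entries are at most $\bar Z=m'+5\Lambda m^2$.

If $a^\top b=1$, then (17) gives $Z_{ab}\le m'$. If $a^\top b=0$, it gives $f_b(L_a')\le m'$, while affinity gives
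$$f_b(L_a)+f_b(L_a')\ge2j\Big(\frac{L_a+L_a'}2\Big)\ge\Lambda\min_t\big((1-t)^2+t^2\big)=\frac\Lambda2 .$$
Taking $u$ to be a coordinate vector in the support of $a$ shows that $\phi(L_a)\le8\le m'$. Hence $Z_{ab}\ge\Lambda/2-2m'$ whenever $a^\top b=0$.

Each rank-one summand is a number at most $\bar Z$ times a product of two $[0,1]$-valued functions. Such a product is an average of indicators of product sets. Applying Lemma 3 to every summand yields
$$m'\ge\alpha\big(\Lambda/2-2m'\big)-N\bar Z\,2^{-\beta m}\ge4m'-N\bar Z\,2^{-\beta m}.$$
Thus $N\ge3\cdot2^{\beta m}/(1+60m^2/\alpha)$, and the claim holds with $c_2=\beta/2$. ∎

## 6 Conclusions

For LQ problems, the state and input dimensions play different roles in the LP approach. Exponential growth in the state dimension comes from sampling without regard to the dynamics, and the harmonic design removes it for every stabilizable system. Exponential growth in the input dimension is inherent to linear programs whose constraint matrix does not depend on the cost. For fixed $n\ge2$, $m$ and $\kappa\ge9$, the upper bound grows as $\varepsilon^{-m}$ up to logarithms, and two states already force this rate for the RLP.

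These results concern the size of the program. They do not suggest that it is faster than a Riccati solver, and the constants have not been optimized. We have also assumed exact expectations, so the Monte Carlo effort needed for each inequality remains to be determined. Finally, the construction uses superposition in an essential way. Whether any substantial class of nonlinear systems admits accurate designs of comparable size is open.
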